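\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\KL}{KL}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\cS}{\mathcal{S}}

\title{Rate-optimal Edge Selection for Group-wise Linear Regression\\ by Pooling over Unknown Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The join-two-together (JTT) method of Ohishi and Oda clusters $m$ linear regressions with $p$ coefficients by examining the edges of a graph one at a time. Its consistency requires a squared standardized separation of larger order than $\sqrt p$, whatever the penalty. This paper proposes a pooled JTT method for which the requirement on an edge is of order $\log m+\sqrt{p\log m/g}$, where $g$ is the size of the smaller of the two clusters that the edge joins. The graph is arbitrary, the number and sizes of the clusters are unknown, and nothing is assumed about the other clusters. With Gaussian explanatory variables, the same order suffices when each group has only of order $\log m$ observations, provided that each of the two clusters has of order $p$ observations in total. Lower bounds show that these requirements on separation and total sample size are optimal up to constants for a class of graphs that includes complete graphs and grids.
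\end{abstract}

\section{Introduction}

Consider $m\ge2$ independent groups of observations following
\begin{align}\label{model}
 y_j\sim N_{n_j}(X_j\beta_j^\ast,\sigma_\ast^2I_{n_j})\qquad(j\in V=\{1,\ldots,m\}),
\end{align}
where $X_j$ is an $n_j\times p$ matrix and $\beta_j^\ast$ and $\sigma_\ast>0$ are unknown. A graph $(V,E)$ tells us which groups are related. We wish to find
\[
 E_\ast=\{(k,\ell)\in E\mid\beta_k^\ast=\beta_\ell^\ast\}.
\]
Edges in $E_\ast$ are called true and the other edges of $E$ false. The true clusters are the connected components of $(V,E_\ast)$.

One approach to this problem is network Lasso \citep{HLB}. \citet{OO} introduced a simpler one, the join-two-together (JTT) method, which adapts the kick-one-out method of variable selection \citep[see][]{OY}. Their main theorem states that it selects $E_\ast$ with probability tending to one. The theorem needs $n_0=\min_jn_j$ to exceed $p$, $m$ to be $O(n_0)$, and the non-centrality parameter of each false edge to be at least of order $n_0^{c_3}$ with $c_3\ge1/2$. Its class of penalties is nonempty only if $n_0^{c_3}$ dominates $\sqrt p$ times a positive power of $m$. The JTT method compares two groups without using the coefficient estimates of any others, so it gains nothing from large clusters. It also cannot treat small groups, a problem that \citet{OO} leave open.

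Results for Gaussian mixtures suggest what might be gained. A mixture corresponds to a complete graph and a common matrix $X_j'X_j$. For balanced clusters of about $g$ points each, the squared separation needed for exact recovery has order
\begin{align}\label{rate}
 \log m+\sqrt{p\log m/g}.
\end{align}
Sharp constants were found by \citet{Nd} for two clusters and by \citet{CY} for up to order $\log m/\log\log m$ clusters. \citet{EGV} proved \eqref{rate} for any known number of balanced clusters by analyzing exact $K$-means. They also noted that single linkage attains \eqref{rate} with $g=1$. For unequal sizes, the bound of \citet{GV} involves the ratio of $m$ to the smallest size, and a recent preprint \citep{Pre} refines the cutoff of Chen and Yang by using the harmonic mean of the sizes of each pair of clusters. These exact recovery results require every pair of clusters to be separated. In our problem, clusters that are not adjacent may be arbitrarily close.

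For groups with fewer than $p$ observations, the closest work concerns mixtures of $K$ regressions observed in batches. \citet{Ka} cluster groups with roughly $\sqrt K$ observations each. \citet{Kb} allow order $\log K$ observations when there are $K^{\Theta(\log K)}$ groups, and \citet{Ja} estimate the components that hold a substantial fraction of the groups. These authors are concerned with efficient algorithms, whereas our main concern is the weakest possible separation.

The present paper shows that \eqref{rate} can be attained edge by edge on every graph. Our method keeps all true edges and removes each false edge whose separation exceeds a constant multiple of \eqref{rate}, with $g$ determined by the two clusters at that edge. The other clusters may be numerous, small, or not separated at all. We prove this first for fixed designs, where the result contains the main theorem of \citet{OO}, and then for Gaussian designs, where $n_0$ may be far smaller than $p$.

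The method looks at an edge along a few directions learned from the other groups. The difficulty is to reduce the exponentially many sets of groups that could be pooled to a short list of estimates, without overfitting. We do so with the update rule for specialists of \citet{FSSW}, taking the sets of groups as the specialists. Such rules have been used to obtain guarantees for prescribed subpopulations \citep{TH}, and the aim of producing a list that contains one good estimate comes from list-decodable learning \citep{CSV}.

Section 2 gives the settings and the method. Section 3 states the results on consistency, optimality and computation, and Section 4 concludes. All proofs are in the Appendix.

\section{Preliminaries}

Let $M_j=X_j'X_j$ and $N=\sum_jn_j-mp$. Fix a number $L\ge\max\{1,\log m\}$; the error probabilities will be of order $e^{-L}$. We work in two settings.
\begin{description}
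\item[Setting F.] The $X_j$ are nonrandom and of rank $p$, and $N\ge25L$. We choose a positive definite $M_0$ with $M_0\preceq M_j$ for all $j$, for example $M_0=\min_j\lambda_{\min}(M_j)I_p$, and put $\tilde p=p(1+p/N)$.
\item[Setting R.] Each group has $n_0\ge64L$ observations. The rows of $X_1,\ldots,X_m$ are independent $N_p(0,\Psi)$ vectors with $\Psi$ positive definite and unknown, and \eqref{model} holds conditionally on them. We put $M_0=n_0\Psi$ and $\tilde p=p$.
\end{description}
Setting R allows $n_0<p$. Unequal sample sizes can be reduced to it by discarding observations. For a false edge $(k,\ell)$, let $g_{k\ell}$ be the smaller of the sizes of the true clusters containing $k$ and $\ell$, and define
\[
 \Delta_{k\ell}=\frac{(\beta_k^\ast-\beta_\ell^\ast)'M_0(\beta_k^\ast-\beta_\ell^\ast)}{\sigma_\ast^2},
 \qquad \psi(t)=L+\sqrt{\tilde pL/t}.
\]

We first recall the JTT method, which is defined in Setting F. Let $\hat\beta_j=M_j^{-1}X_j'y_j$, $s^2=N^{-1}\sum_j\|y_j-X_j\hat\beta_j\|^2$ and $W_{k\ell}=M_k^{-1}+M_\ell^{-1}$. An edge is selected when joining its two groups does not increase the generalized $C_p$ criterion with penalty $\alpha$. Equivalently, the selected set is
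\[
 \hat E(\alpha)=\{(k,\ell)\in E\mid(\hat\beta_k-\hat\beta_\ell)'W_{k\ell}^{-1}(\hat\beta_k-\hat\beta_\ell)\le\alpha ps^2\}.
\]
The non-centrality parameter of an edge is $\delta_{k\ell}=(\beta_k^\ast-\beta_\ell^\ast)'W_{k\ell}^{-1}(\beta_k^\ast-\beta_\ell^\ast)/\sigma_\ast^2$, and $\delta_{\min}$ is its minimum over false edges. Since $W_{k\ell}\preceq2M_0^{-1}$, we have $\delta_{k\ell}\ge\Delta_{k\ell}/2$. Theorem 1 of \citet{OO} is stated in the framework
\begin{align}\label{AFW}
 n_0\to\infty,\qquad p/n_0\to p_0\in[0,1),\qquad m/n_0\to m_0\in[0,\infty).
\end{align}
By their equations (7) and (8), its hypotheses imply that, for constants $c_0>0$, $c_3\ge1/2$ and $r_1\in\mathbb N$,
\begin{align}\label{old}
 \delta_{\min}\ge c_0n_0^{c_3},\qquad
 \alpha=\frac N{N-2}+\alpha_1,\qquad
 \frac{\alpha_1\sqrt p}{m^{1/r_1}}\to\infty,\qquad
 \frac{\alpha_1p}{n_0^{c_3}}\to0.
\end{align}

Next, we construct the pilot estimates. An integer $t$ is admissible if $1\le t\le(m-2)/2$ and, in Setting R, $tn_0\ge4p$. Fix an edge $(k,\ell)$ and an admissible $t$. Let $\cS$ be the family of all $2t$-element subsets of $V_{k\ell}=V\setminus\{k,\ell\}$. Split each $S\in\cS$ into its $t$ smallest elements $S^-$ and its $t$ largest elements $S^+$. The groups in $S^-$ will be pooled, and those in $S^+$ will judge the result.

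For a $t$-element set $A$, we define a pooled estimate $\hat\xi_A$ and its loss $D_j(A)$ on group $j$. In Setting F,
\[
 \hat\xi_A=\frac1t\sum_{i\in A}\hat\beta_i,\qquad
 D_j(A)=\frac{(\hat\beta_j-\hat\xi_A)'M_0(\hat\beta_j-\hat\xi_A)}{s^2}-\frac1{t^2}\sum_{i\in A}\tr(M_0M_i^{-1}).
\]
In Setting R, with $(y_A,X_A)$ the stacked data of the groups in $A$,
\[
 \hat\xi_A=(X_A'X_A)^{-1}X_A'y_A,\qquad D_j(A)=\|y_j-X_j\hat\xi_A\|^2/\hat\sigma^2.
\]
Here $\hat\sigma^2$ is $\min_{S\in\cS}s_{S^-}^2$ rounded up to an integer power of $2$, where $s_A^2=\|y_A-X_A\hat\xi_A\|^2/(tn_0-p)$.

Put $\eta=L/\{160\psi(t)\}$ and start from the weights $w(S)=1/\#\cS$. Visit the groups $j\in V_{k\ell}$ in increasing order, skipping those for which $\cS_j=\{S\in\cS\mid j\in S^+\}$ is empty. At group $j$, let $w_j$ be the current total weight of $\cS_j$, and compute
\begin{align}\label{update}
 \pi_j(S)=\frac{w(S)}{w_j},\qquad
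 \hat\pi_j(S)=\frac{\pi_j(S)e^{-\eta D_j(S^-)}}{\sum_{U\in\cS_j}\pi_j(U)e^{-\eta D_j(U^-)}}\qquad(S\in\cS_j).
\end{align}
Record the pilot estimate $\sum_{S\in\cS_j}\hat\pi_j(S)\hat\xi_{S^-}$. Then replace $w(S)$ by $w_j\hat\pi_j(S)$ for $S\in\cS_j$, leaving the other weights unchanged. We write $\Xi_{k\ell}(t)$ for the resulting list of at most $m$ pilot estimates.

Lastly, two pilot estimates $\xi_1,\xi_2$ give a one-dimensional comparison of groups $k$ and $\ell$. In Setting F, we use
\[
 T_{k\ell}(\xi_1,\xi_2)=\frac{\{(\xi_1-\xi_2)'M_0(\hat\beta_k-\hat\beta_\ell)\}^2}{s^2(\xi_1-\xi_2)'M_0W_{k\ell}M_0(\xi_1-\xi_2)}.
\]
In Setting R, with $(y_{ji},x_{ji})$ the $i$th observation of group $j$, we use
\[
 T_{k\ell}(\xi_1,\xi_2)=\frac{\{\sum_{i=1}^{n_0}(f_{ki}-f_{\ell i})\}^2}{\sum_{i=1}^{n_0}(f_{ki}-f_{\ell i})^2},\qquad
 f_{ji}=\sgn\{x_{ji}'(\xi_1-\xi_2)\}(y_{ji}-x_{ji}'\xi_1).
\]
We read $0/0$ as $0$. The pooled JTT method selects
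\[
 \tilde E=\{(k,\ell)\in E_0\mid T_{k\ell}(\xi_1,\xi_2)\le24L\text{ for all admissible $t$ and all }\xi_1,\xi_2\in\Xi_{k\ell}(t)\}.
\]
Here $E_0=\hat E(\tilde\alpha)$ with $\tilde\alpha=1+12\psi(1)/p$ in Setting F, and $E_0=E$ in Setting R. The method uses no knowledge of $\sigma_\ast$, $\Psi$, the separations, or the number and sizes of the clusters.

\section{Main results}

Throughout this section, $C_0$ and $C_1$ are sufficiently large absolute constants.

\subsection{Consistency}

Our first theorem is a finite-sample statement for every graph and every value of the parameters (see Appendix~\ref{ap F} for the proof).

\begin{Thm}\label{th F}
In Setting F, the following hold with probability at least $1-C_0e^{-L}$.
\begin{enumerate}
\item[(i)] For every $\alpha\ge\tilde\alpha$, the set $\hat E(\alpha)$ contains $E_\ast$ and contains no edge with $\delta_{k\ell}\ge6(\alpha-1)p$.
\item[(ii)] The set $\tilde E$ contains $E_\ast$ and contains no false edge that satisfies
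\begin{align}\label{sep}
 \Delta_{k\ell}\ge C_1\left(L+\sqrt{\tilde pL/g_{k\ell}}\right)\qquad\text{or}\qquad\delta_{k\ell}\ge72\psi(1).
\end{align}
\end{enumerate}
In particular, $\Pr(\tilde E=E_\ast)\ge1-C_0e^{-L}$ if every false edge satisfies \eqref{sep}.
\end{Thm}

Part (i) follows from standard tail bounds. The substance of the theorem is the factor $g_{k\ell}$ in part (ii). The next corollary makes the comparison with \citet{OO} explicit; it is also proved in Appendix~\ref{ap F}.

\begin{Cor}\label{cor}
Consider fixed designs of rank $p$ under \eqref{AFW}.
\begin{enumerate}
\item[(i)] If \eqref{old} holds, then for some constant $c>0$,
\[
 \Pr(\hat E(\alpha)=E_\ast)=1-O\left(\exp[-c\min\{\alpha_1^2p,\alpha_1p,N\}]\right)\to1.
\]
The same is true of $\tilde E$ with $L=c\min\{\alpha_1^2p,\alpha_1p,N\}$.
\item[(ii)] Let $c_1,c_2>0$ and $b\in(0,1]$ be constants. Suppose that $M_j\succeq M_0=c_1n_0I_p$ for all $j$, that each true cluster has at least $n_0^b$ groups, and that $n_0\|\beta_k^\ast-\beta_\ell^\ast\|^2/\sigma_\ast^2\ge c_2n_0^{c_3}$ on all false edges. If $c_3>(1-b)/2$ and $L=\log(mn_0)$, then $\Pr(\tilde E=E_\ast)\to1$.
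\end{enumerate}
\end{Cor}

Part (i) recovers their Theorem 1 with an exponential convergence order in place of a polynomial one. Their Theorem 2 has an exponential order, but only for $\alpha>2$. Part (ii) passes below the limit $c_3\ge1/2$, and reaches any $c_3>0$ when the clusters are large enough. The following theorem shows that no choice of penalty lets the original method do this when $p\asymp n_0$ (see Appendix~\ref{ap JTT}).

\begin{Thm}\label{th JTT}
In Setting F, suppose that there is at least one true edge and one false edge. Then, for every $\alpha>0$,
\[
 \Pr(\hat E(\alpha)=E_\ast)\le\frac12+\frac14\sqrt{\exp\{\delta_{\min}^2/(2p)\}-1}.
\]
\end{Thm}

For example, let $p\asymp m\asymp n_0$ in \eqref{AFW}, let all $M_j$ equal $M_0$, and let every cluster have size of order $m$. The JTT method is inconsistent if $\delta_{\min}\le\sqrt p$. The pooled method is consistent once $\delta_{\min}$ exceeds a constant multiple of $\log p$.

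\subsection{Groups with small samples}

The same separation suffices when no group can be fitted on its own (see Appendix~\ref{ap R}).

\begin{Thm}\label{th R}
In Setting R, suppose that $n_0\ge C_1L$. With probability at least $1-C_0e^{-L}$, the set $\tilde E$ contains $E_\ast$ and contains no false edge that satisfies
\[
 g_{k\ell}\ge3,\qquad g_{k\ell}n_0\ge16p,\qquad\text{and}\qquad\Delta_{k\ell}\ge C_1\left(L+\sqrt{pL/g_{k\ell}}\right).
\]
\end{Thm}

The dimension is now limited by the total sample size of a cluster, although the clusters are unknown. For example, take $L=\log m$, $n_0=\lceil C_1\log m\rceil$ and $p\le\sqrt m$, and let every cluster have at least $\sqrt m$ groups. Then $\tilde E$ is consistent as $m\to\infty$ if $(\beta_k^\ast-\beta_\ell^\ast)'\Psi(\beta_k^\ast-\beta_\ell^\ast)\ge2\sigma_\ast^2$ on all false edges.

\subsection{Optimality}

For any selection method $\check E$, let $\mathcal R(\check E;g,\Delta)$ be the infimum over $\beta_1^\ast,\ldots,\beta_m^\ast$ of
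\[
 \Pr\left(\check E\supseteq E_\ast,\text{ and $\check E$ contains no false edge with }g_{k\ell}\ge g\text{ and }\Delta_{k\ell}\ge\Delta\right).
\]
Theorem~\ref{th F} gives $\mathcal R(\tilde E;g,C_1\psi(g))\ge1-C_0e^{-L}$ for all $g$. Theorem~\ref{th R} gives the same for $g\ge\max\{3,16p/n_0\}$.

A \emph{block} is a triple $(A,B,J)$ of disjoint vertex sets such that $A$ and $B$ each induce a connected subgraph with $g$ vertices, $1\le\#J\le g$, and every vertex of $J$ has neighbors in both $A$ and $B$. Let $\nu_g$ be the largest value of $\sum\#J$ over collections of vertex-disjoint blocks. The following bounds hold even if $\sigma_\ast$ is known (see Appendix~\ref{ap low}).

\begin{Thm}\label{th low}
Let $\check E$ be any selection method.
\begin{enumerate}
\item[(i)] In either setting, suppose that $\E[M_j]\preceq\kappa M_0$ for all $j$ and that $\nu_g\ge2$. If $c\in(0,1]$ and $0<\kappa\Delta\le c(\log\nu_g+\sqrt{p\log\nu_g/g})$, then
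\[
 \mathcal R(\check E;g,\Delta)\le4c+2/\log\nu_g.
\]
\item[(ii)] In Setting R, suppose that some edge joins two disjoint connected sets of $g$ vertices each. If $2gn_0\le p$, then $\mathcal R(\check E;g,\Delta)\le1/2$ for every $\Delta>0$.
\end{enumerate}
\end{Thm}

For the complete graph and $g\le m/3$, we have $\nu_g\ge g\lfloor m/(3g)\rfloor\ge m/6$. For a graph with a Hamiltonian path, such as a grid, $\nu_g\ge\lfloor m/(2g+1)\rfloor$, so $\log\nu_g\asymp\log m$ when $g\le m^{1-\epsilon}$ for a fixed $\epsilon>0$. In these cases, with $L=\log m\to\infty$, the separation in Theorem~\ref{th R} is optimal up to a constant, since $\kappa=1$ there. The separation in Theorem~\ref{th F} is likewise optimal when $\kappa$ and $p/N$ are bounded. Part (ii) shows that the condition $g_{k\ell}n_0\ge16p$ has the right order as well. For balanced Gaussian mixtures, a lower bound of the order in part (i) is Theorem 4 of \citet{EGV}.

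\subsection{Computation}

The family $\cS$ is exponentially large in $t$. A high cost is probably unavoidable in general: for mixtures with $p\ge m$ and many clusters, the low-degree bound of \citet{EGV} is evidence that \eqref{rate} cannot be attained in polynomial time.

On spatial graphs a much smaller family is enough. Our proofs use only that $\cS$ is a nonrandom family of $2t$-element subsets of $V_{k\ell}$ with a member inside each of the two clusters, for $t=\lfloor(g_{k\ell}-1)/2\rfloor$. Suppose that we keep, for each $v\in V$, only the set of the $2t$ vertices of $V_{k\ell}$ nearest to $v$ in graph distance, with ties broken by index. The method then runs in polynomial time. If one of the two clusters contains a ball with at least $2t+1$ vertices, it contains one of these sets. Hence Theorems~\ref{th F} and \ref{th R} remain valid for this version when, in the definition of $g_{k\ell}$, the size of a cluster is replaced by the size of the largest ball inside it. For paths, and for square clusters in a planar grid, this changes only the constants.

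\section{Conclusion}

We extended the JTT method by adding comparisons along directions learned from the remaining groups. This lowers the separation needed at an edge to the order $\log m+\sqrt{p\log m/g_{k\ell}}$, with no condition on the other clusters. For Gaussian designs it also permits groups of logarithmic size.

The results are theoretical. The constants are neither sharp nor tuned for practice, and we have not studied the method numerically. The proofs use normal errors, and the result for small groups uses a common Gaussian distribution for the explanatory variables. Sharp constants and small groups with fixed designs remain to be treated.

\begin{thebibliography}{99}
\bibitem[arXiv:2612.33677(2026)]{Pre} arXiv:2612.33677. Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. Preprint, 2026.
\bibitem[Birg\'e(2001)]{Bi} L.~Birg\'e. An alternative point of view on Lepski's method. In \emph{State of the Art in Probability and Statistics}, pages 113--133. IMS, 2001.
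\bibitem[Charikar et~al.(2017)]{CSV} M.~Charikar, J.~Steinhardt, and G.~Valiant. Learning from untrusted data. In \emph{Proc.\ STOC}, 2017.
\bibitem[Chen and Yang(2021)]{CY} X.~Chen and Y.~Yang. Cutoff for exact recovery of Gaussian mixture models. \emph{IEEE Trans.\ Inform.\ Theory}, 67:4223--4238, 2021.
\bibitem[Davidson and Szarek(2001)]{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, pages 317--366, 2001.
\bibitem[Even et~al.(2024)]{EGV} B.~Even, C.~Giraud, and N.~Verzelen. Computation-information gap in high-dimensional clustering. arXiv:2402.18378, 2024.
\bibitem[Freund et~al.(1997)]{FSSW} Y.~Freund, R.~E. Schapire, Y.~Singer, and M.~K. Warmuth. Using and combining predictors that specialize. In \emph{Proc.\ STOC}, 1997.
\bibitem[Giraud and Verzelen(2019)]{GV} C.~Giraud and N.~Verzelen. Partial recovery bounds for clustering with the relaxed $K$-means. \emph{Math.\ Stat.\ Learn.}, 1:317--374, 2019.
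\bibitem[Hallac et~al.(2015)]{HLB} D.~Hallac, J.~Leskovec, and S.~Boyd. Network Lasso: Clustering and optimization in large graphs. In \emph{Proc.\ KDD}, pages 387--396, 2015.
\bibitem[Jain et~al.(2023)]{Ja} A.~Jain, R.~Sen, W.~Kong, A.~Das, and A.~Orlitsky. Linear regression using heterogeneous data batches. arXiv:2309.01973, 2023.
\bibitem[Kong et~al.(2020a)]{Ka} W.~Kong, R.~Somani, Z.~Song, S.~Kakade, and S.~Oh. Meta-learning for mixed linear regression. arXiv:2002.08936, 2020.
\bibitem[Kong et~al.(2020b)]{Kb} W.~Kong, R.~Somani, S.~Kakade, and S.~Oh. Robust meta-learning for mixed linear regression with small batches. arXiv:2006.09702, 2020.
\bibitem[Laurent and Massart(2000)]{LM} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann.\ Statist.}, 28:1302--1338, 2000.
\bibitem[Ndaoud(2022)]{Nd} M.~Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. \emph{Ann.\ Statist.}, 50:2096--2126, 2022.
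\bibitem[Oda and Yanagihara(2020)]{OY} R.~Oda and H.~Yanagihara. A fast and consistent variable selection method for high-dimensional multivariate linear regression with a large number of explanatory variables. \emph{Electron.\ J.\ Stat.}, 14:1386--1412, 2020.
\bibitem[Ohishi and Oda(2025)]{OO} M.~Ohishi and R.~Oda. KOO method-based consistent clustering for group-wise linear regression with graph structure. arXiv:2509.11103, 2025.
\bibitem[Tosh and Hsu(2022)]{TH} C.~Tosh and D.~Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. In \emph{Proc.\ ICML}, 2022.
\bibitem[Vershynin(2018)]{Ve} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\theLem}{A.\arabic{Lem}}

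\subsection{Uniform bounds for the pooled estimates}

Below, $C$ is an absolute constant whose value may change from line to line. We use the following known inequalities.

\begin{Lem}\label{tails}
Let $x>0$.
\begin{enumerate}
\item[(a)] If $u\sim\chi^2(f,\delta)$, each of the events $u>f+\delta+2\sqrt{(f+2\delta)x}+2x$ and $u<f+\delta-2\sqrt{(f+2\delta)x}$ has probability at most $e^{-x}$ \citep[Lemma 8.1]{Bi}.
\item[(b)] If $z\sim N_p(0,\Gamma)$ and $\Gamma\preceq vI_p$, then $\Pr(|\|z\|^2-\tr\Gamma|>2v(\sqrt{px}+x))\le2e^{-x}$ \citep[Lemma 1]{LM}.
\item[(c)] Let $Z$ be an $r\times p$ standard Gaussian matrix with $r\ge p$. Its smallest singular value is below $\sqrt r-\sqrt p-\sqrt{2x}$ with probability at most $e^{-x}$. If $f$ is $K$-Lipschitz in the Frobenius norm, then $\Pr(|f(Z)-\E f(Z)|>K\sqrt{2x})\le2e^{-x}$ \citep[see][]{DS}.
\item[(d)] If $f_1,\ldots,f_r$ are independent and each $|f_i|$ is the absolute value of a centered normal variable with variance at most $\omega^2$, then $\Pr(|\sum_i(f_i-\E f_i)|>C\omega\sqrt{rx})\le2e^{-x}$ \citep[Section 2.6]{Ve}.
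\end{enumerate}
\end{Lem}

We standardize coefficient vectors by the map $\xi\mapsto M_0^{1/2}\xi/\sigma_\ast$. Let $\theta_j$ and $b_A$ be the images of $\beta_j^\ast$ and $\hat\xi_A$, so that $\Delta_{k\ell}=\|\theta_k-\theta_\ell\|^2$. Conditionally on the designs,
\[
 b_A=\mu_A+e_A,\qquad e_A\sim N_p(0,\Gamma_A),
\]
where $\mu_A$ and $\Gamma_A$ are nonrandom. If $A$ lies in the cluster of $j$, then $\mu_A=\theta_j$.

In Setting F, let $\rho=s^2/\sigma_\ast^2$ and write the image of $\hat\beta_j$ as $\theta_j+\varepsilon_j$. Then $N\rho\sim\chi^2(N)$ and $\varepsilon_j\sim N_p(0,\Sigma_j)$ with $\Sigma_j=M_0^{1/2}M_j^{-1}M_0^{1/2}\preceq I_p$. The variables $\rho,\varepsilon_1,\ldots,\varepsilon_m$ are independent.

\begin{Lem}\label{uniform}
There is an event $\Omega$ of probability at least $1-Ce^{-L}$ on which, for every admissible $t$, every $t$-element set $A\subset V$, and all $j,k,\ell\in V$,
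\begin{align}
 \|e_A\|&\le4(\sqrt{p/t}+2\sqrt L)\le8\psi(t)/\sqrt L,\label{u1}\\
 |v'e_A|&\le12\sqrt L\,\|v\|\qquad(v=\mu_A-\theta_j\text{ or }v=\theta_k-\theta_\ell),\label{u2}\\
 \left|\|e_A\|^2-\tau_A\right|&\le C\psi(t).\label{u3}
\end{align}
Here $\tau_A=\rho\tr\Gamma_A$ in Setting F, while in Setting R $\tau_A$ is a nonrandom number that depends on $A$ only through $t$. On $\Omega$ we also have, in Setting F,
\begin{align}\label{u4}
 |\rho-1|\le2.4\sqrt{L/N}\le1/2.
\end{align}
In Setting R we have $\|e_A\|\le3\sqrt{n_0}$ and $s_A^2\ge\sigma_\ast^2/2$ on $\Omega$, and also $s_A^2\le3\sigma_\ast^2/2$ whenever $A$ lies in one cluster.
\end{Lem}

\noindent\emph{Proof.}
There are at most $e^{tL}/t!$ sets of size $t$. It is therefore enough that the statements about a given $A$ fail with probability at most $Ce^{-2tL}$. We use Lemma~\ref{tails} with $x=2tL$ unless stated otherwise.

In Setting F, $\Gamma_A=t^{-2}\sum_{i\in A}\Sigma_i\preceq I_p/t$. In Setting R, $\Gamma_A=n_0(Z'Z)^{-1}$ with $Z=X_A\Psi^{-1/2}$ standard Gaussian. By (c), $tn_0\ge4p$ and $n_0\ge64L$, we may assume that all singular values $\varsigma_i(Z)$ are at least $r_0=\sqrt{tn_0}/4$. Thus $\Gamma_A\preceq16I_p/t$ in both settings. Conditionally on the designs, (b) gives \eqref{u1} and $|\|e_A\|^2-\tr\Gamma_A|\le C\psi(t)$. For each of the at most $m^2$ vectors $v$, the normal tail bound shows that \eqref{u2} fails with probability at most $2e^{-4tL}$, and $m^2e^{-4tL}\le e^{-2tL}$.

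In Setting F, a single application of (a) with $x=L$ gives \eqref{u4}, because $N\ge25L$. Then $|\rho-1|\tr\Gamma_A\le2.4(p/t)\sqrt{L/N}\le2.4\psi(t)$, which proves \eqref{u3}.

In Setting R, put $f(Z)=n_0\sum_{i=1}^p\max\{\varsigma_i(Z),r_0\}^{-2}$ and $\tau_A=\E f(Z)$. The vector of singular values is $1$-Lipschitz in the Frobenius norm, so $f$ has Lipschitz constant at most $2n_0\sqrt p/r_0^3=128\sqrt{p/(t^3n_0)}$. By (c), $|f(Z)-\tau_A|\le256\sqrt{pL/n_0}/t\le C\psi(t)$. Since $f(Z)=\tr\Gamma_A$ on the event already assumed, \eqref{u3} follows. The bound $\|e_A\|\le3\sqrt{n_0}$ follows from \eqref{u1}. Finally, given the designs, $(tn_0-p)s_A^2/\sigma_\ast^2$ is non-central chi-square with $tn_0-p\ge24x$ degrees of freedom. It is stochastically at least as large as the central one, and is central when $A$ lies in one cluster. As $2/\sqrt{24}+2/24<1/2$, (a) gives both bounds on $s_A^2$. \hfill$\square$

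\subsection{The accuracy of the pilot estimates}

Fix an edge, an admissible $t$ and a nonrandom $S_\ast\in\cS$, and put $A_\ast=S_\ast^-$. In Setting F, let $\mathcal F_j$ be generated by $s^2$ and the $\hat\beta_i$ with $i<j$. In Setting R, let it be generated by the $(y_i,X_i)$ with $i<j$, and suppose for now that $\hat\sigma^2$ is replaced by a nonrandom number. Then $\pi_j$ and all $\hat\xi_{S^-}$ with $S\in\cS_j$ are $\mathcal F_j$-measurable. For $j\in S_\ast^+$, define
\[
 G_j(A)=\exp[-\eta\{D_j(A)-D_j(A_\ast)\}],\qquad\phi_j(A)=\E[G_j(A)\mid\mathcal F_j]\in(0,\infty].
\]
The first half of the next proof is the weight argument of \citet{FSSW}.

\begin{Lem}\label{online}
With probability at least $1-te^{-4L}$, there is $j\in S_\ast^+$ such that
\begin{align}\label{post}
 \sum_{S\in\cS_j}\hat\pi_j(S)/\phi_j(S^-)\le e^{6L}.
\end{align}
\end{Lem}

\noindent\emph{Proof.}
Put $Q_j=\sum_{S\in\cS_j}\pi_j(S)G_j(S^-)$, so that $\hat\pi_j(S)=\pi_j(S)G_j(S^-)/Q_j$ by \eqref{update}. The total weight always equals $1$. The weight of $S_\ast$ starts at no less than $m^{-2t}$, is divided by $Q_j$ at each $j\in S_\ast^+$, and is otherwise unchanged. Hence $\prod_{j\in S_\ast^+}Q_j\ge m^{-2t}$, and $Q_j\ge m^{-2}\ge e^{-2L}$ for at least one of these $t$ indices.

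The variable $R_j=\sum_{S\in\cS_j}\pi_j(S)G_j(S^-)/\phi_j(S^-)$ has expectation at most $1$. By Markov's inequality, $R_j\le e^{4L}$ for all $j\in S_\ast^+$ with the stated probability. The left side of \eqref{post} equals $R_j/Q_j$. \hfill$\square$

\medskip
Call a false edge \emph{eligible} if $g_{k\ell}\ge3$ and, in Setting R, $g_{k\ell}n_0\ge16p$. For such an edge we write
\[
 t=\lfloor(g_{k\ell}-1)/2\rfloor,\qquad\psi=\psi(t),\qquad\gamma=\theta_k-\theta_\ell,\qquad\Delta=\|\gamma\|^2.
\]
Since $t\ge g_{k\ell}/4$ and $m\ge2g_{k\ell}$, this $t$ is admissible and $\psi\le2\psi(g_{k\ell})$.

\begin{Lem}\label{pilot}
With probability at least $1-Ce^{-L}$, the event $\Omega$ occurs and, for every eligible edge, $\Xi_{k\ell}(t)$ has two members whose standardized versions are
\[
 \tilde b_i=\theta_i+r_i+\tilde e_i\qquad(i=k,\ell).
\]
Here $\|r_i\|\le C\sqrt\psi$, and $\tilde e_i$ is a convex combination of vectors $e_A$ with $\#A=t$.
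\end{Lem}

\noindent\emph{Proof.}
For each eligible edge and each of its endpoints, choose a nonrandom $S_\ast\in\cS$ inside the cluster of that endpoint. This is possible because $2t\le g_{k\ell}-1$.

In Setting R, put $\rho=\hat\sigma^2/\sigma_\ast^2$. Lemma~\ref{uniform} gives $\rho\in[1/2,3]$ on $\Omega$, so $\hat\sigma^2$ is one of at most three nonrandom powers of $2$. We apply Lemma~\ref{online} with each of these values. On $\Omega$, the actual run of \eqref{update} coincides with one of these runs. In either setting, the total failure probability over edges, endpoints and values is at most $3m^3e^{-4L}\le3e^{-L}$.

We now work on $\Omega$ and consider the endpoint $k$; the argument for $\ell$ is identical. Take $j\in S_\ast^+$ satisfying \eqref{post}. Write $\theta=\theta_j=\theta_k$, $b_\ast=b_{A_\ast}=\theta+e_{A_\ast}$ and $\lambda=\eta/\rho$. In both settings,
\begin{align}\label{lam}
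 \frac L{480\psi}\le\lambda\le\frac L{80\psi}\le\frac1{80}.
\end{align}
For $A=S^-$ with $S\in\cS_j$, define
\[
 F_A=(\|b_A-\theta\|^2-\tau_A)-(\|b_\ast-\theta\|^2-\tau_{A_\ast}),\qquad
 H_A=F_A-20\lambda\|b_A-b_\ast\|^2,
\]
and put $\bar H=\sum_S\hat\pi_j(S)H_{S^-}$. We first show that
\begin{align}\label{Hbar}
 \lambda\bar H\le12L.
\end{align}

In Setting F, $\eta\{D_j(A)-D_j(A_\ast)\}=\lambda\{F_A-2\varepsilon_j'(b_A-b_\ast)\}$. Therefore
\[
 \phi_j(A)\le\exp(-\lambda F_A+2\lambda^2\|b_A-b_\ast\|^2)\le e^{-\lambda H_A}.
\]
Jensen's inequality and \eqref{post} give $\lambda\bar H\le6L$.

In Setting R, take one observation of group $j$. Let $\sigma_\ast z$ and $\sigma_\ast(z+u)$ be its residuals from $\hat\xi_{A_\ast}$ and $\hat\xi_A$. It contributes $\lambda(u^2+2uz)$ to $\eta\{D_j(A)-D_j(A_\ast)\}$. Given $\mathcal F_j$, the pair $(u,z)$ is centered normal, with covariance matrix $\Lambda$, say. Its conditional moments are
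\[
 \E[u^2+2uz]=\frac{F_A}{n_0},\qquad\E[u^2]=\frac{\|b_A-b_\ast\|^2}{n_0},\qquad\E[z^2]=1+\frac{\|e_{A_\ast}\|^2}{n_0}\le10,
\]
where we used $\tau_A=\tau_{A_\ast}$. The matrix of the form $u^2+2uz$ has determinant $-1$, so it has only one negative eigenvalue. The formula for the Laplace transform of a Gaussian quadratic form thus gives
\[
 \E[e^{-\lambda(u^2+2uz)}\mid\mathcal F_j]=(1+2\lambda F_A/n_0-4\lambda^2\det\Lambda)^{-1/2}
\]
whenever the expression in parentheses is positive. Since $\det\Lambda\le\E[u^2]\E[z^2]$, that expression is at least $1+2\lambda H_A/n_0$. The $n_0$ observations are independent, so
\[
 1/\phi_j(A)\ge(1+2\lambda H_A/n_0)_+^{n_0/2}.
\]
The right side is convex in $H_A$. By \eqref{post} and Jensen's inequality, $1+2\lambda\bar H/n_0\le e^{12L/n_0}\le1+24L/n_0$. This proves \eqref{Hbar}.

Next, put $d_A=\|\mu_A-\theta\|$. By \eqref{u2}, \eqref{u3} and $L\le\psi$,
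\[
 F_A\ge d_A^2-24\sqrt L\,d_A-C\psi\ge\tfrac34d_A^2-C\psi.
\]
By \eqref{u1} and \eqref{lam},
\[
 20\lambda\|b_A-b_\ast\|^2\le40\lambda(d_A^2+256\psi^2/L)\le\tfrac12d_A^2+128\psi.
\]
Thus $H_A\ge d_A^2/4-C\psi$, and \eqref{lam} and \eqref{Hbar} yield $\sum_S\hat\pi_j(S)d_{S^-}^2\le C\psi$. The pilot estimate recorded at $j$ has the required form, with $r_k=\sum_S\hat\pi_j(S)(\mu_{S^-}-\theta)$ and $\tilde e_k=\sum_S\hat\pi_j(S)e_{S^-}$. \hfill$\square$

\medskip
Both consistency proofs use the following consequence. By convexity, $\tilde e_k$ and $\tilde e_\ell$ satisfy \eqref{u1}, and \eqref{u2} with $v=\gamma$. Put $a=\tilde b_k-\tilde b_\ell$. If $\Delta\ge K\psi$ for a sufficiently large absolute constant $K\ge1$, then
\[
 a'\gamma\ge\Delta-C\sqrt{\psi\Delta}\ge\Delta/2,\qquad\|a\|\le2\sqrt\Delta+16\psi/\sqrt L.
\]
Hence the signal $h=a'\gamma/\|a\|$ in the direction $a$ is positive, and
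\begin{align}\label{signal}
 \frac1h\le\frac4{\sqrt\Delta}+\frac{32\psi}{\Delta\sqrt L}\le\frac{36}{\sqrt{KL}}.
\end{align}

\subsection{The proofs of Theorem~\ref{th F} and Corollary~\ref{cor}}\label{ap F}

Let $u_{k\ell}=(\hat\beta_k-\hat\beta_\ell)'W_{k\ell}^{-1}(\hat\beta_k-\hat\beta_\ell)/\sigma_\ast^2\sim\chi^2(p,\delta_{k\ell})$. An edge belongs to $\hat E(\alpha)$ exactly when $u_{k\ell}-\rho p\le\rho(\alpha-1)p$. Apply Lemma~\ref{tails}(a) with $x=3L$ to all edges, at a total cost of at most $e^{-L}$, and work on $\Omega$. The Cauchy--Schwarz inequality and \eqref{u4} give $\sqrt{12pL}+|\rho-1|p\le5\sqrt{\tilde pL}$. For a true edge and $\alpha\ge\tilde\alpha$,
\[
 u_{k\ell}-\rho p\le5\sqrt{\tilde pL}+6L\le6\psi(1)\le\rho(\alpha-1)p.
\]
For an edge with $\delta_{k\ell}\ge6(\alpha-1)p$, the inequality $2\sqrt{6\delta_{k\ell}L}\le\delta_{k\ell}/2+12L$ gives
\[
 u_{k\ell}-\rho p\ge\delta_{k\ell}/2-12\psi(1)\ge2(\alpha-1)p>\rho(\alpha-1)p.
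\]
This proves (i).

For (ii), take two pilot estimates for $(k,\ell)$ with standardized difference $a\ne0$, and put $v_a=a'(\Sigma_k+\Sigma_\ell)a\le2\|a\|^2$. Their statistic satisfies
\[
 \sqrt{\rho T_{k\ell}}=\left|a'(\theta_k-\theta_\ell)/\sqrt{v_a}+\zeta\right|,\qquad\zeta=a'(\varepsilon_k-\varepsilon_\ell)/\sqrt{v_a}.
\]
The pilot estimates are independent of $(\varepsilon_k,\varepsilon_\ell)$, so $\zeta$ is conditionally standard normal. There are at most $m^5$ choices of the edge, of $t$ and of the two pilot indices. Hence $|\zeta|\le\sqrt{12L}$ for all of them with probability at least $1-2e^{-L}$. On a true edge, every statistic is then at most $24L$. Together with (i), this gives $E_\ast\subseteq\tilde E$.

An edge with $\delta_{k\ell}\ge72\psi(1)$ is not in $E_0$, by (i). Now let $\Delta_{k\ell}\ge C_1\psi(g_{k\ell})$. If $g_{k\ell}\le2$, then $\delta_{k\ell}\ge C_1\psi(1)/(2\sqrt2)\ge72\psi(1)$, and the edge is again removed. Otherwise the edge is eligible, and \eqref{signal} holds with $K=C_1/2$. The two pilot estimates of Lemma~\ref{pilot} give
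\[
 \sqrt{3T_{k\ell}/2}\ge h/\sqrt2-\sqrt{12L}\ge(\sqrt{C_1}/72-\sqrt{12})\sqrt L.
\]
For large $C_1$ we obtain $T_{k\ell}>24L$. Theorem~\ref{th F} follows.

We turn to the corollary. Under \eqref{AFW}, the bound $N\ge m(n_0-p)$ gives $p/N=O(1)$, $\tilde p=O(p)$ and $N/\log(mn_0)\to\infty$. In (i), take $L=c\min\{\alpha_1^2p,\alpha_1p,N\}$. By \eqref{old}, $L/\log m\to\infty$. For small $c$ we have $N\ge25L$ and $12\psi(1)\le\alpha_1p$, so $\alpha\ge\tilde\alpha$. Also $(\alpha-1)p=\alpha_1p+O(1)=o(\delta_{\min})$, and both parts of Theorem~\ref{th F} apply. In (ii), $L=O(\log n_0)$, so that
\[
 \psi(g_{k\ell})=O\left(\log n_0+n_0^{(1-b)/2}\sqrt{\log n_0}\right)=o(n_0^{c_3})
\]
uniformly over false edges, whereas $\Delta_{k\ell}\ge c_1c_2n_0^{c_3}$. Thus \eqref{sep} eventually holds on all false edges.

\subsection{The proof of Theorem~\ref{th JTT}}\label{ap JTT}

Let $d$ be the total variation distance between $\chi^2(p)$ and $\chi^2(p,\delta_{\min})$. Choose a true edge and a false edge attaining $\delta_{\min}$. Each $u_{k\ell}$ is independent of $\rho$, so the probabilities of selecting these two edges differ by at most $d$. Hence $\Pr(\hat E(\alpha)=E_\ast)\le(1+d)/2$.

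Let $Q$ be the uniform mixture of $N_p(\sqrt{\delta_{\min}/p}\,\omega,I_p)$ over $\omega\in\{-1,1\}^p$. Under $Q$ the squared norm has the distribution $\chi^2(p,\delta_{\min})$. The chi-square divergence of $Q$ from $N_p(0,I_p)$ is
\[
 \cosh^p(\delta_{\min}/p)-1\le\exp\{\delta_{\min}^2/(2p)\}-1.
\]
The distance $d$ is at most half the square root of this divergence, which proves the theorem.

\subsection{The proof of Theorem~\ref{th R}}\label{ap R}

For an edge $(k,\ell)$, condition on the groups in $V_{k\ell}$. This fixes its pilot estimates. If the edge is true, the two groups have the same distribution, so the differences $f_{ki}-f_{\ell i}$ are independent and symmetric. Hoeffding's inequality, applied conditionally on their absolute values, gives $\Pr(T_{k\ell}>24L)\le2e^{-12L}$. A union bound over at most $m^5$ statistics shows that $E_\ast\subseteq\tilde E$ with probability at least $1-2e^{-L}$.

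Now take any edge and two pilot estimates with standardized versions $b_1\ne b_2$. Put
\[
 a=b_1-b_2,\qquad h=\frac{a'(\theta_k-\theta_\ell)}{\|a\|},\qquad\omega=1+\max_{j\in\{k,\ell\}}\frac{\|\theta_j-b_1\|}{\sqrt{n_0}}.
\]
The variable $f_{ji}/\sigma_\ast$ is distributed as $\sgn(z'a)\{\epsilon+z'(\theta_j-b_1)/\sqrt{n_0}\}$, where $z\sim N_p(0,I_p)$ and $\epsilon\sim N(0,1)$ are independent. Its mean is $\sqrt{2/(\pi n_0)}\,a'(\theta_j-b_1)/\|a\|$. Its absolute value is that of a centered normal variable with variance at most $\omega^2$. Apply Lemma~\ref{tails}(a) and (d) with $x=6L\le n_0$. With probability at least $1-Ce^{-L}$, simultaneously for all edges and all pairs of distinct pilot estimates,
\[
 \sum_i\frac{f_{ki}-f_{\ell i}}{\sigma_\ast}\ge\sqrt{2n_0/\pi}\,h-C\omega\sqrt{n_0L},\qquad
 \sum_i\frac{(f_{ki}-f_{\ell i})^2}{\sigma_\ast^2}\le Cn_0\omega^2.
\]
On this event, $T_{k\ell}>24L$ whenever $h/(\omega\sqrt L)$ exceeds a certain absolute constant.

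Consider a false edge satisfying the conditions of the theorem. It is eligible, and with $K=C_1/2$ we have $\Delta\ge K\psi$ and $n_0\ge KL$. Take $b_1=\tilde b_k$ and $b_2=\tilde b_\ell$ from Lemma~\ref{pilot}. Since $\|r_k\|\le\sqrt\Delta$ and $\|\tilde e_k\|\le3\sqrt{n_0}$, we have $\omega\le4+2\sqrt{\Delta/n_0}$. Moreover, $tn_0\ge4p$ and $n_0\ge64L$ imply $\psi\le\sqrt{n_0L}$. By \eqref{signal},
\[
 \frac\omega h\le\frac{144}{\sqrt{KL}}+\frac8{\sqrt{n_0}}+\frac{64\psi}{\sqrt{\Delta n_0L}}\le\frac{216}{\sqrt{KL}}.
\]
For large $C_1$ the edge is therefore removed, and Theorem~\ref{th R} follows.

\subsection{The proof of Theorem~\ref{th low}}\label{ap low}

For (i), rescale the responses and change coordinates so that $\sigma_\ast=1$ and $\kappa M_0=I_p$. Then $\E[M_j]\preceq I_p$, and $\Delta_{k\ell}\ge\Delta$ means $\|\beta_k^\ast-\beta_\ell^\ast\|^2\ge D$, where $D=\kappa\Delta$. Write $\nu=\nu_g$, and take disjoint blocks $(A_i,B_i,J_i)$ such that $J=\bigcup_iJ_i$ has $\nu$ elements.

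We attach a possibly random vector $\mu_i$ to each block. Let $P_0$ be the marginal distribution of the data when the coefficient vector is $\mu_i$ on $A_i\cup J_i$, is $-\mu_i$ on $B_i$, and is $0$ outside the blocks. For $j\in J$, define $P_j$ in the same way, with the sign reversed at $j$ only.

Suppose that $4\|\mu_i\|^2\ge D$ for all $i$. Then every false edge within a block has $g_{k\ell}\ge g$ and $\Delta_{k\ell}\ge\Delta$. On the event defining $\mathcal R$, the method thus identifies $j$ as the only vertex of $J$ joined by $\check E$ to the set $B_i$ of its own block. By Fano's inequality,
\begin{align}\label{fano}
 \mathcal R(\check E;g,\Delta)\le\frac{\max_j\KL(P_j\|P_0)+\log2}{\log\nu}+\Pr\left(\min_i4\|\mu_i\|^2<D\right).
\end{align}

If $p\le32g\log\nu$, then $D\le7c\log\nu$. Choose nonrandom $\mu_i$ with $4\|\mu_i\|^2=D$. The last term of \eqref{fano} vanishes, and for $j\in J_i$ we have $\KL(P_j\|P_0)=2\E\|X_j\mu_i\|^2\le D/2\le4c\log\nu$.

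If $p>32g\log\nu$, then $D^2\le2c^2p\log\nu/g$. Choose independent $\mu_i\sim N_p(0,vI_p)$ with $v=D/(2p)$. By Lemma~\ref{tails}(a), the last term of \eqref{fano} is at most $\nu e^{-p/16}\le1/\nu$. Let $j\in J_i$, and let $M$ be the sum of the matrices $M_r$ over the other vertices $r$ of that block, so that $\E[\tr M]\le3gp$. The data other than $y_j$ have the same distribution under $P_0$ and $P_j$. Given these data, $\mu_i$ is normal with covariance $U=(v^{-1}I_p+M)^{-1}$ and a mean $\hat\mu$ that is independent of $X_j$. We have
\[
 \E\|\hat\mu\|^2=\E[\tr(vI_p-U)]\le v^2\E[\tr M]\le3gpv^2.
\]
The two conditional distributions of $y_j$ are $N(\pm X_j\hat\mu,I_{n_j}+X_jUX_j')$. Hence
\[
 \KL(P_j\|P_0)\le2\E\|X_j\hat\mu\|^2\le6gpv^2=\frac{3gD^2}{2p}\le4c\log\nu.
\]
In both cases \eqref{fano} gives (i).

For (ii), let the edge join the connected sets $A$ and $B$. Fix $v$ with $v'M_0v\ge\sigma_\ast^2\Delta$, and draw $\xi\sim N_p(0,\tau^2I_p)$. Under the first hypothesis, the coefficient vector is $\xi$ on $A\cup B$. Under the second, it is $\xi$ on $A$ and $\xi+v$ on $B$. It is $0$ elsewhere under both. The edge must be kept under the first hypothesis and removed under the second. Thus $\mathcal R\le(1+d_\tau)/2$, where $d_\tau$ is the total variation distance between the two marginal distributions of the data.

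Since $2gn_0\le p$, the matrix $X_{A\cup B}$ has full row rank almost surely. Let $u$ be the solution of least norm of $X_Au=0$ and $X_Bu=X_Bv$. Given the designs, the second hypothesis produces the same data as the first with $\xi+u$ in place of $\xi$. Therefore $d_\tau\le\E[\min\{1,\|u\|/(2\tau)\}]$, which tends to $0$ as $\tau\to\infty$ by dominated convergence. This proves (ii).

\end{document}
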